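# Exact random coding exponents for lossy source coding and Forney's decoder: general alphabets, memory, and the exceptional points

Claude

*Autonomous unpublished manuscript*

Tridenski and Zamir [1], [2] treat a channel decoding error as an encoding success of a random lossy source code. They find the exact exponent of this event, and the exact error exponent of Forney's erasure/list decoder [3]. Their theorems require finite alphabets, no memory, i.i.d. codebooks and positive channel probabilities. They also leave open certain boundary values of the rate $R$ and the threshold $D$. We obtain four extensions.

- Without memory, their two formulas hold on arbitrary alphabets, with no moment conditions, at every $R>0$ and every $D$, if ties count as errors. With Forney's strict inequality, the same is true for positive channels with $I(X;Y)>0$.
- With memory, the formulas hold under a one-sided gluing condition, except for at most two values of $D$ at each rate. The function $E_0$ is then a limit of $n$-letter expressions. This covers Gilbert–Elliott channels and, more generally, finite-state channels with a connectivity property.
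- For positive channels under the same condition, Forney's bound is exact for all $D>-R$. In [1] this is shown for $D\ge0$.
- Under a stronger, two-sided condition with bounded distortion, we give explicit encoding failure and correct-decoding exponents at their points of continuity. The explicit failure formula in [1] gives only a convex envelope.

All results concern ensemble averages, not optimal codes.

Exact erasure/list exponents of discrete memoryless channels also appear in [6]–[8]. For ordinary decoding, ensemble tightness is known for discrete memoryless channels [5], for general memoryless channels under moment conditions [9], and for certain Gaussian intersymbol interference models [10]. We replace the method of types by the subadditive method of Ruelle and Lanford, as developed in [11], [12] and applied to conditional large deviations in [13]. Our gluing condition is modelled on the selective decoupling conditions of [12].

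A *system* is a sequence $(P_n,Q_n,d_n)$. Here $P_n$ and $Q_n$ are probability measures on source words and reproduction words of length $n$, over arbitrary measurable alphabets. The distortion $d_n$ is measurable, takes values in $(-\infty,+\infty]$, and is finite with positive $P_n\times Q_n$-probability. The system is *memoryless* if $P_n=P^n$, $Q_n=Q^n$ and $d_n$ is the sum of a single-letter distortion $d$.

Let $R>0$ and $M=\lceil e^{nR}\rceil$. Draw $\mathbf U\sim P_n$ and $\hat{\mathbf X}_1,\dots,\hat{\mathbf X}_M\sim Q_n$ independently. Put $V_m=\exp\{nD-d_n(\mathbf U,\hat{\mathbf X}_m)\}$ and

$$
P_s=\Pr\Big\{\max_m V_m\ge1\Big\},\qquad P_\Sigma=\Pr\Big\{\sum_m V_m\ge1\Big\},\qquad P_\Sigma^{>}=\Pr\Big\{\sum_m V_m>1\Big\}.
$$

Thus $P_s$ is the probability of encoding success.

A channel is given by finite measurable densities $P(\mathbf y|\mathbf x)$ with respect to the powers of a $\sigma$-finite measure. It is *positive* if these densities never vanish. Following [1], its *channel system* is

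$$
\mathbf U=(\mathbf X,\mathbf Y)\sim Q_n\circ P,\qquad d_n\big((\mathbf x,\mathbf y),\hat{\mathbf x}\big)=\ln\frac{P(\mathbf y|\mathbf x)}{P(\mathbf y|\hat{\mathbf x})},
$$

with $d_n=+\infty$ if either density is zero. For a random code with $M+1$ words, $P_\Sigma^{>}$ is the error probability of Forney's decoder, and $P_s$ is that of his simplified decoder.

We write $\underline{\operatorname{ex}}\,p$, $\overline{\operatorname{ex}}\,p$ and $\operatorname{ex}p$ for the lower limit, upper limit and limit of $-\frac1n\ln p$. With the convention $e^{-s\cdot\infty}=0$ for all $s\ge0$, define

$$
G_{\mathbf u}(s)=\int e^{-s\,d_n(\mathbf u,\cdot)}\,dQ_n,\qquad Z_n(s,\rho)=\int G_{\mathbf u}(s)^{\rho}\,dP_n,\qquad E_0(s,\rho,D)=\operatorname{ex}Z_n(s,\rho)-s\rho D. \tag{1}
$$

The results are stated in Sections 1–4 and derived in Sections 5–11.

## 1. Encoding success exponent and error exponent of Forney's decoder

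**Gluing condition (G).** There are nonnegative integers $g_\ell=o(\ell)$ and nonnegative numbers $K_\ell=o(\ell)$ with the following property. For $n,\ell\ge1$ let $N=n+g_\ell+\ell$. Denote by $\mathbf z'$ the first $n$ letters, and by $\mathbf z''$ the last $\ell$ letters, of a word $\mathbf z$ of length $N$. Then there is a measurable set $\mathcal A$ of source words such that

$$
P_N\{\mathbf u\in\mathcal A:\ (\mathbf u',\mathbf u'')\in\Gamma\}\ \ge\ e^{-K_\ell}(P_n\times P_\ell)(\Gamma), \tag{2}
$$

and, for every $\mathbf u\in\mathcal A$,

$$
Q_N\big\{\hat{\mathbf x}:\ (\hat{\mathbf x}',\hat{\mathbf x}'')\in\Delta,\ \ d_N(\mathbf u,\hat{\mathbf x})\le d_n(\mathbf u',\hat{\mathbf x}')+d_\ell(\mathbf u'',\hat{\mathbf x}'')+K_\ell\big\}\ \ge\ e^{-K_\ell}(Q_n\times Q_\ell)(\Delta), \tag{3}
$$

for all measurable $\Gamma$ and $\Delta$.

In words, two blocks can be joined through a short connecting block at a small cost. Every memoryless system satisfies (G) with $g_\ell=K_\ell=0$. Section 11 verifies (G) for a class of finite-state channels and for fixed composition codes.

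Define

$$
E_1(R,D)=\sup_{\rho>0}\ \sup_{0\le s\le1}\{E_0(s,\rho,D)-\rho R\},\qquad
E_2(R,D)=\sup_{0<\rho\le1}\ \sup_{s\ge0}\{E_0(s,\rho,D)-\rho R\},
$$

and $E_\Sigma=\min\{E_1,E_2\}$. The argument $D-0$ denotes a limit from the left.

**Theorem 1.** *Under (G), the limit in (1) exists in $[-\infty,\infty)$ for all $s\ge0$ and $\rho>0$, and*

$$
E_2(R,D)\ \le\ \underline{\operatorname{ex}}\,P_s\ \le\ \overline{\operatorname{ex}}\,P_s\ \le\ E_2(R,D-0),
$$

$$
E_\Sigma(R,D)\ \le\ \underline{\operatorname{ex}}\,P_\Sigma\ \le\ \overline{\operatorname{ex}}\,P_\Sigma^{>}\ \le\ E_\Sigma(R,D-0).
$$

*For each $R$, the outer terms coincide except for at most one value of $D$ in the first line, and at most two in the second.*

The proof occupies Sections 5–7. For finite memoryless systems these are the formulas of [1, Theorems 1, 3 and 8].

Exceptions cannot be excluded under (G) alone. For example, if $d_n\equiv(-1)^n$ and $D=0$, then $P_s$ alternates between 0 and 1.

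## 2. The exceptional points (memoryless case)

**Theorem 2.** *For every memoryless system, every $R>0$ and every $D\in\mathbb R$,*

$$
\operatorname{ex}P_s=E_2(R,D),\qquad \operatorname{ex}P_\Sigma=E_\Sigma(R,D).
$$

*For a positive memoryless channel with an i.i.d. codebook and $I(X;Y)>0$, also $\operatorname{ex}P_\Sigma^{>}=E_\Sigma(R,D)$.*

The proof is in Section 8. Here $E_0$ is a single-letter function, since $Z_n=Z_1^n$.

For example, take the Gaussian channel with unit noise variance and $Q=\mathcal N(0,\sigma^2)$. A Gaussian integration gives

$$
E_0(s,\rho,D)=\frac\rho2\ln(1+s\sigma^2)+\frac12\ln\Big(1+\frac{s\rho\sigma^2(1-s-s\rho)}{1+s\sigma^2}\Big)-s\rho D,
$$

with the value $-\infty$ when the argument of the second logarithm is not positive. Infinite moments therefore occur already in this basic case.

## 3. Comparison with the bounds of Gallager and Forney

In the present notation, Forney's bound is

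$$
E_{\rm bound}(R,D)=\sup_{0<\rho\le1}\ \sup_{0\le s\le1}\{E_0(s,\rho,D)-\rho R\}.
$$

Let $P_{\rm ML}$ be the average error probability of maximum likelihood decoding, with any tie-breaking rule. Let $\bar L$ be the average number of incorrect messages accepted by Forney's decoder. For $D>0$, this is the probability of undetected error.

**Theorem 3.** *Let a channel system satisfy (G).*

*(a)* $\ \operatorname{ex}P_{\rm ML}=\sup_{0<\rho\le1}\big\{E_0\big(\tfrac1{1+\rho},\rho,0\big)-\rho R\big\}$.

*(b) If $D>0$, or if the channel is positive and $D>-R$, then $\operatorname{ex}P_\Sigma^{>}=E_{\rm bound}(R,D)$.*

*(c) If the channel is positive, $D>-R$ and $E_{\rm bound}(R,D)>0$, then $\operatorname{ex}\bar L=E_{\rm bound}(R,D)+D$.*

Part (a) says that Gallager's $n$-letter bound [4] is exponentially tight for these ensembles. For discrete memoryless channels, the difference $D$ between Forney's two exponents is stated in [7, Lemma 1].

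The next corollary settles the points left open in [1, Theorem 9]. It also shows that the range $D>-R$ cannot be enlarged in general.

**Corollary 1.** *Consider a finite positive memoryless channel with i.i.d. codebooks. As in [1], let $n$ run over the lengths for which $e^{nR}$ is an integer. Then*

$$
\sup_Q\operatorname{ex}P_\Sigma^{>}=\sup_Q E_\Sigma\iff D\ne-R,\qquad\quad
\sup_Q\operatorname{ex}P_\Sigma^{>}=\sup_Q E_{\rm bound}\iff D>-R.
$$

Theorem 3 and Corollary 1 are proved in Section 9.

## 4. Encoding failure exponent and correct-decoding exponent

The complementary events need a stronger assumption.

**Condition (G2).** There is a constant $K$ such that $|d_1|\le K$ and, for all $n,\ell\ge1$,

$$
P_{n+\ell}\ge e^{-K}P_n\times P_\ell,\qquad e^{-K}Q_n\times Q_\ell\le Q_{n+\ell}\le e^{K}Q_n\times Q_\ell,\qquad |d_{n+\ell}-d_n-d_\ell|\le K,
$$

where $d_n$ and $d_\ell$ are evaluated on the first $n$ and the last $\ell$ letters.

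For instance, (G2) holds for a finite Markov source with positive transition probabilities, an i.i.d. codebook and a bounded additive distortion. Define

$$
E_f(R,D)=\inf_{s\ge0}\ \sup_{\rho\ge0}\{E_0(s,-\rho,D)+\rho R\},\qquad
E_c(R,D)=\inf_{0\le s\le1}\ \sup_{\rho\ge0}\{E_0(s,-\rho,D)+\rho R\}.
$$

**Theorem 4.** *Under (G2), the limits $E_0(s,-\rho,D)$ exist. At every point of continuity of the respective right-hand side,*

$$
\operatorname{ex}(1-P_s)=E_f(R,D),\qquad \operatorname{ex}(1-P_\Sigma)=\operatorname{ex}(1-P_\Sigma^{>})=E_c(R,D).
$$

The proof is in Section 10. Both functions are nondecreasing in $R$ and $D$, so they are continuous almost everywhere. The convex envelope in [1, Theorem 4] has the infimum and the supremum in the opposite order. Jitsumatsu [14] used the same ordering idea for the inverse of Marton's exponent of a discrete memoryless source.

## 5. Derivation of the implicit exponents

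Call $(a,b,\delta)\in\mathbb R^3$ *feasible* for a triple $(P,Q,d)$ if

$$
P\big\{u:\ Q\{\hat x:\ d(u,\hat x)\le\delta\}\ge e^{-b}\big\}\ \ge\ e^{-a}. \tag{4}
$$

Feasible points have $a,b\ge0$, and they remain feasible when a coordinate is increased. The sum of feasible points of two triples is feasible for their product, with the distortions added.

Let $\mathcal F_n$ be the feasible set of $(P_n,Q_n,d_n)$. It is nonempty, because $d_n$ is finite with positive probability. With $\mathbf 1=(1,1,1)$, put

$$
\mathcal C=\{z\in\mathbb R^3:\ \text{for every }\epsilon>0,\ \ n(z+\epsilon\mathbf 1)\in\mathcal F_n\text{ for all large }n\}.
$$

This set takes the place of the set of joint types.

**Lemma 1.** *Let $N=n_0+\sum_{j=1}^k(g_{n_j}+n_j)$ and $K=\sum_{j=1}^kK_{n_j}$. If $z$ is feasible for the product of the triples of lengths $n_0,\dots,n_k$, then $z+K\mathbf 1\in\mathcal F_N$. The set $\mathcal C$ is closed and convex.*

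*Proof:* Inequalities (2) and (3) extend by induction to $k+1$ blocks, with the constant $K$. For the induction step, apply (G) to the last block. Add to $\Gamma$ the requirement that $\mathbf u'$ lie in the set $\mathcal A$ of the first $k$ blocks. Add to $\Delta$ the requirement that $\hat{\mathbf x}'$ satisfy their distortion inequality. Then use Fubini's theorem and the induction hypothesis.

The first claim follows by taking for $\Gamma$ the set of source blocks in (4), and for $\Delta$ the set on which $\sum_jd_{n_j}\le\delta$.

The set $\mathcal C$ is closed by its definition. For convexity, let $z,z'\in\mathcal C$ and $0<t<1$. For large $N$ put $\ell=\lfloor tN\rfloor$ and $n=N-\ell-g_\ell$. Then

$$
n(z+\epsilon\mathbf 1)+\ell(z'+\epsilon\mathbf 1)+K_\ell\mathbf 1\in\mathcal F_N.
$$

Divided by $N$, this point tends to $(1-t)z+tz'+\epsilon\mathbf 1$. $\square$

For $\lambda,\rho\ge0$ define the concave functions

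$$
h(\lambda,\rho)=\inf_{(a,b,\delta)\in\mathcal C}\{a+\rho b+\lambda\delta\},\qquad f_D(\lambda,\rho)=h(\lambda,\rho)-\lambda D-\rho R.
$$

**Lemma 2.** *The set $\mathcal C$ is nonempty, and $\operatorname{ex}Z_n(s,\rho)=h(s\rho,\rho)$ for $s\ge0$, $\rho>0$. Consequently $E_0(s,\rho,D)-\rho R=f_D(s\rho,\rho)$.*

*Proof:* Put $\lambda=s\rho$. If $(a,b,\delta)\in\mathcal F_n$, then $Z_n\ge e^{-a-\rho b-\lambda\delta}$. Hence $\overline{\operatorname{ex}}\,Z_n\le h(\lambda,\rho)$.

For the opposite inequality, fix a length $\ell$ and truncate at a level $L$:

$$
G^L_{\mathbf u}=\int_{|d_\ell|\le L}e^{-sd_\ell}\,dQ_\ell,\qquad Z^L=\int_{G^L_{\mathbf u}\ge1/L}(G^L_{\mathbf u})^\rho\,dP_\ell.
$$

As $L\to\infty$, the finite numbers $Z^L$ increase to $Z_\ell\in(0,\infty]$. For large $L$ define a probability measure $T$ and a kernel $W$ by

$$
\frac{dT}{dP_\ell}=\frac{(G^L_{\mathbf u})^\rho\,1\{G^L_{\mathbf u}\ge1/L\}}{Z^L},\qquad
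\frac{dW(\cdot|\mathbf u)}{dQ_\ell}=\frac{e^{-sd_\ell}\,1\{|d_\ell|\le L\}}{G^L_{\mathbf u}}.
$$

Under $T\circ W$, the logarithms of these two densities and the distortion $d_\ell$ are bounded. Their means $a,b,\delta$ satisfy

$$
a+\rho b+\lambda\delta=-\ln Z^L. \tag{5}
$$

Take $k$ independent blocks with law $T\circ W$. Let $\Omega$ be the event that each of the three empirical means exceeds its expectation by at most $\epsilon$. For large $k$ it has probability at least $3/4$. So, with $T^k$-probability at least $1/2$, its conditional probability given the source blocks is at least $1/2$. Changing the measures back to $P_\ell^k$ and $Q_\ell^k$ shows that

$$
k(a+\epsilon,\ b+\epsilon,\ \delta+\epsilon)+(\ln2,\ln2,0)
$$

is feasible for the $k$-fold product.

Write a large $n$ as $n_0+k(\ell+g_\ell)$ with $1\le n_0\le\ell+g_\ell$. Add a fixed point of $\mathcal F_{n_0}$ and apply Lemma 1. Since $n_0$ takes finitely many values and $\epsilon$ is arbitrary,

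$$
\frac{(a,b,\delta)+K_\ell\mathbf 1}{\ell+g_\ell}\in\mathcal C.
$$

By (5), letting $L\to\infty$,

$$
h(\lambda,\rho)\le\frac{-\ln Z_\ell(s,\rho)+K_\ell(1+\rho+\lambda)}{\ell+g_\ell}.
$$

Now $\ell\to\infty$ gives $h(\lambda,\rho)\le\underline{\operatorname{ex}}\,Z_n$. $\square$

**Lemma 3.**

$$
E_1(R,D)=\inf\{a:\ (a,b,\delta)\in\mathcal C,\ \ b\le R,\ \ b+\delta\le R+D\}, \tag{6}
$$

$$
E_2(R,D)=\inf\{a+|b-R|^+:\ (a,b,D)\in\mathcal C\}. \tag{7}
$$

*Proof:* Denote the right-hand sides by $F_1$ and $F_2$, regarded as functions on all of $\mathbb R^2$. They are convex, nonnegative and not identically infinite.

They are also lower semicontinuous. Indeed, in (6) we may take $\delta=R+D-b$. Along a convergent sequence of arguments with bounded values, nearly optimal points $(a,b,\delta)$ are then bounded in both problems, and $\mathcal C$ is closed.

A proper lower semicontinuous convex function equals its biconjugate [16, Theorem 12.2]. Thus

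$$
F_i(R,D)=\sup_{\lambda,\rho\in\mathbb R}\Big\{\inf_{R',D'}\big[F_i(R',D')+\rho R'+\lambda D'\big]-\rho R-\lambda D\Big\}.
$$

For $F_1$, write $\rho R'+\lambda D'=(\rho-\lambda)R'+\lambda(R'+D')$. The inner infimum is then $h(\lambda,\rho)$ if $0\le\lambda\le\rho$, and $-\infty$ otherwise. For $F_2$, it is $h(\lambda,\rho)$ if $\lambda\ge0$ and $0\le\rho\le1$, and $-\infty$ otherwise.

Since $b\ge0$ on $\mathcal C$, we have $h(\lambda,0)\le h(\lambda,\rho)$, so the points with $\rho=0$ can be omitted from the suprema. It remains to substitute $\lambda=s\rho$ and use Lemma 2. $\square$

## 6. Lower bound on the exponents

Put $\nu_s=M\,\mathbb E[(n^2V_1)^s\mid\mathbf U]$, with $0^0=0$. Then $\mathbb E\nu_s^\rho=M^\rho n^{2s\rho}e^{ns\rho D}Z_n(s,\rho)$, which has exponent $E_0(s,\rho,D)-\rho R$.

For $s\ge0$ and $0<\rho\le1$, the union bound and Markov's inequality give

$$
P_s\le\Pr\{\max_m n^2V_m\ge1\}\le\mathbb E\min\{1,\nu_s\}\le\mathbb E\nu_s^\rho. \tag{8}
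$$

If also $0\le s'\le1$ and $\rho'>0$, then

$$
\begin{aligned}
P_\Sigma&\overset{(a)}{\le}\mathbb E\nu_s^\rho+\Pr\Big\{\sum_m\min\{n^2V_m,1\}\ge n^2\Big\}\\
&\overset{(b)}{\le}\mathbb E\nu_s^\rho+\Pr\{\nu_{s'}\ge1\}+e^{2-n^2}\ \le\ \mathbb E\nu_s^\rho+\mathbb E\nu_{s'}^{\rho'}+e^{2-n^2}.
\end{aligned}
$$

Step (a) uses (8): outside the event bounded there, the truncation changes no term. For step (b), note that given $\mathbf U$ the terms are independent, lie in $[0,1]$, and have total mean at most $\nu_{s'}$. Chernoff's bound therefore gives a conditional probability of at most $\exp\{-n^2+(e-1)\nu_{s'}\}$.

Optimizing the parameters gives $\underline{\operatorname{ex}}\,P_s\ge E_2$ and $\underline{\operatorname{ex}}\,P_\Sigma\ge E_\Sigma$.

## 7. Upper bound on the exponents

Fix $D'<D$, a point $(a,b,\delta)\in\mathcal C$, and $0<\epsilon<(D-D')/2$. Let $B$ be the number of codewords with distortion at most $n(\delta+\epsilon)$.

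For large $n$, with probability at least $e^{-n(a+\epsilon)}$, the source word is such that $B$ is conditionally binomial with mean $\mu\ge e^{n(R-b-\epsilon)}$. For such a word, the Paley–Zygmund inequality gives

$$
\Pr\{B>\mu/2\mid\mathbf U\}\ \ge\ \frac{\mu^2}{4(\mu+\mu^2)}\ \ge\ \frac18\min\{1,\mu\}.
$$

If $\delta=D'$, the event $B>\mu/2$ implies encoding success. Hence $\overline{\operatorname{ex}}\,P_s\le a+|b-R|^++2\epsilon$, and by (7), $\overline{\operatorname{ex}}\,P_s\le E_2(R,D')$. On this event some $V_m$ is strictly greater than 1, so the same bound holds for $P_\Sigma^{>}$.

If instead $b\le R$ and $b+\delta\le R+D'$, then $\mu\ge e^{-n\epsilon}$. For large $n$, the event $B>\mu/2$ implies

$$
\sum_mV_m\ \ge\ \tfrac12e^{n(R-b+D-\delta-2\epsilon)}\ \ge\ \tfrac12e^{n(D-D'-2\epsilon)}\ >\ 1.
$$

Hence $\overline{\operatorname{ex}}\,P_\Sigma^{>}\le a+2\epsilon$, and by (6), $\overline{\operatorname{ex}}\,P_\Sigma^{>}\le E_1(R,D')$. Now let $D'\uparrow D$.

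Finally, each $E_i(R,\cdot)$ is convex and nonincreasing, with values in $[0,\infty]$. It can differ from its left limit only at the left endpoint of the interval on which it is finite. This proves Theorem 1. $\square$

## 8. Derivation of the exponents at the exceptional points

At the critical boundary, the threshold coincides with the conditional mean of Forney's sum. We therefore need to know that the sum exceeds its own mean with a probability that is not exponentially small.

We use the Marcinkiewicz–Zygmund inequality [17, Section 10.3]. For $s\ge1$ and independent centered variables $\zeta_m$, it states that $\mathbb E|\sum\zeta_m|^s$ and $\mathbb E(\sum\zeta_m^2)^{s/2}$ agree up to positive factors depending only on $s$.

**Lemma 4.** *Let $T$ be a source distribution and $v(u,\hat x)\ge0$. Put $\Lambda_u(s)=\ln\int v^s\,dQ$. Suppose that*

1. *$\Lambda_U(1)=0$ $T$-almost surely, but $v$ is not $T\times Q$-almost surely equal to 1;*
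2. *$\mathbb E_Te^{\rho_2\Lambda_U(s_2)}<\infty$ for some $s_2>1$ and $\rho_2>0$;*
3. *$\mathbb E_T\Lambda_U'(1)\le R$.*

*Let $\xi_m=\prod_{i=1}^nv(U_i,\hat X_{m,i})$, where $\mathbf U\sim T^n$ and the codewords have law $Q^n$. Then $\Pr\{\sum_m\xi_m>M\}=e^{-o(n)}$.*

*Proof:* Define

$$
\psi(s)=\inf_{\rho>0}\frac1\rho\ln\mathbb E_Te^{\rho\Lambda_U(s)},\qquad \gamma=\inf_{1\le s\le2}\frac{\psi(s)+R}{s}.
$$

Jensen's inequality and the convexity of $\Lambda_u$ give $\psi(s)\ge\mathbb E_T\Lambda_U(s)\ge(s-1)\mathbb E_T\Lambda_U'(1)$, and $\Lambda_U'(1)\ge0$. Thus $\psi(s)\ge(s-1)R$ for $s\le1$, and $\psi(s)\ge0$ for $s\ge1$. By assumption 1, $\psi(1)=0$, and $\psi(s)\ge\mathbb E_T\Lambda_U(3/2)>0$ for $s\ge3/2$. It follows that

$$
R/2<\gamma\le R,\qquad s\gamma\le\psi(s)+R\quad\text{for }0\le s\le2.
$$

The last inequality implies $E_1(R,-2\gamma)=0$ for the memoryless system $(T,Q,-2\ln v)$. By Theorem 1, for $0<\epsilon<\gamma-R/2$,

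$$
\Pr\Big\{\Big(\sum_m\xi_m^2\Big)^{1/2}\ge e^{n(\gamma-\epsilon)}\Big\}=e^{-o(n)}. \tag{9}
$$

Fix $s\in(1,2]$ with $\psi(s)<\infty$. Put

$$
\Omega=\Big\{\sum_i\Lambda_{U_i}(s)\le n(\psi(s)+\epsilon)\Big\},\qquad S=1_\Omega\sum_m(\xi_m-1).
$$

By Chernoff's bound, the complement of $\Omega$ has exponentially small probability. So (9) remains true when its event is intersected with $\Omega$.

Given $\mathbf U$, the variables $\xi_m-1$ are independent and centered. The Marcinkiewicz–Zygmund inequality gives, with positive constants $c$ and $C$,

$$
\mathbb E|S|\ \ge\ c\,\mathbb E\Big[1_\Omega\Big(\sum_m(\xi_m-1)^2\Big)^{1/2}\Big]\ \ge\ \big(e^{n(\gamma-\epsilon)}-\sqrt M\big)e^{-o(n)},
$$

$$
\mathbb E|S|^s\ \le\ C\,\mathbb E\Big[1_\Omega\sum_m|\xi_m-1|^s\Big]\ \le\ 2CM\,e^{n(\psi(s)+\epsilon)}.
$$

Since $\mathbb ES=0$, Hölder's inequality gives

$$
\tfrac12\mathbb E|S|=\mathbb ES^+\le(\mathbb E|S|^s)^{1/s}\,\Pr\{S>0\}^{1-1/s}.
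$$

Letting $\epsilon\downarrow0$, we obtain

$$
\overline{\operatorname{ex}}\,\Pr\Big\{\sum_m\xi_m>M\Big\}\ \le\ \frac{\psi(s)+R-s\gamma}{s-1}. \tag{10}
$$

If $\gamma<R$, take a minimizing sequence in the definition of $\gamma$. Its lower limit is at least $R/\gamma>1$, so the right-hand side of (10) tends to zero along it.

If $\gamma=R$, let $s\downarrow1$. For $1<s\le s_2$ we have $0\le\Lambda_U(s)\le\Lambda_U(s_2)$, so assumption 2 gives $\psi(s)=\mathbb E_T\Lambda_U(s)$. By dominated convergence, the right-hand side of (10) tends to $\mathbb E_T\Lambda_U'(1)-R\le0$. $\square$

*Proof of Theorem 2:* By Theorem 1, only upper bounds on the exponents are needed.

*Encoding success.* Let $d_{\min}$ be the essential infimum of $d$ under $P\times Q$. For $D>d_{\min}$ we have $P_s\ge(P\times Q)\{d\le D\}^n$. So $E_2(R,\cdot)$ is finite, hence continuous, on $(d_{\min},\infty)$, and Theorem 1 applies there.

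For $D\le d_{\min}$ put $q(u)=Q\{d(u,\cdot)=D\}$. As $s\to\infty$, $E_0(s,\rho,D)$ increases to $-\ln\mathbb Eq(U)^\rho$. If $q=0$ almost surely, then $E_2=\infty$ and we are done.

Otherwise let $d^*=0$ where $d=D$, and $d^*=+\infty$ elsewhere. Success for $d$ at threshold $D$ is almost surely the same event as success for $d^*$ at threshold 1. Theorem 1 for $d^*$, together with monotonicity in the threshold, gives

$$
\overline{\operatorname{ex}}\,P_s\le\sup_{0<\rho\le1}\{-\ln\mathbb Eq(U)^\rho-\rho R\}=E_2(R,D).
$$

*Forney's sum: reduction to $s=1$.* We have $P_\Sigma\ge P_s$. For a positive channel also $P_\Sigma^{>}\ge P_s$, because $M\ge2$ and all $V_m>0$. We may therefore assume $E_1(R,D)<E_2(R,D)$.

Choose $\theta_2=(s_2\rho_2,\rho_2)$ with $\rho_2>0$ and $f_D(\theta_2)>E_1(R,D)$. Necessarily $s_2>1$. Put $J(D')=\sup_{t>0}f_{D'}(t,t)$. We claim that

$$
D'\le D\ \text{ and }\ J(D')<f_D(\theta_2)\quad\Longrightarrow\quad E_1(R,D')=J(D'). \tag{11}
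$$

To see this, take any $\theta=(\lambda,\rho)$ with $0\le\lambda\le\rho$ and $\rho>0$. The segment from $\theta$ to $\theta_2$ meets the diagonal. By concavity, $J(D')\ge\min\{f_{D'}(\theta),f_{D'}(\theta_2)\}$. Since $f_{D'}(\theta_2)\ge f_D(\theta_2)>J(D')$, we get $f_{D'}(\theta)\le J(D')$, which proves (11).

In particular, $E_1(R,D)=J(D)<\infty$. If the convex nonincreasing function $J$ is finite somewhere to the left of $D$, then it is continuous at $D$. In that case (11) gives $E_1(R,D-0)=E_1(R,D)$, and Theorem 1 applies.

*Forney's sum: the boundary.* Suppose now that $J(D')=\infty$ for all $D'<D$. Put $v=e^{R+D-d}$ and define $\Lambda_u$ as in Lemma 4. Then

$$
f_{D'}(s\rho,\rho)=-\ln\mathbb Ee^{\rho\Lambda_U(s)}-\rho(1-s)R+s\rho(D-D'). \tag{12}
$$

With $s=1$ this gives $J(D')\le-\ln P\{\Lambda_U(1)\ge D-D'\}$. Hence $\Lambda_U(1)\le0$ almost surely, and

$$
E_1(R,D)=J(D)=-\ln p,\qquad p=P\{\Lambda_U(1)=0\}>0.
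$$

Let $T$ be $P$ conditioned on $\Lambda_U(1)=0$. Assumption 2 of Lemma 4 holds because $f_D(\theta_2)>-\infty$. In particular $\Lambda_U'(1)$ exists $T$-almost surely, and it is nonnegative and integrable.

To verify assumption 3, fix $\kappa>0$. Put $D'=D$ and $s=1-\kappa/\rho$ in (12), and let $\rho\to\infty$. The left-hand side stays at most $E_1(R,D)$. Since $\Lambda_U(s)\le s\Lambda_U(1)\le0$, dominated convergence gives

$$
-\ln p-\ln\mathbb E_Te^{-\kappa\Lambda_U'(1)}-\kappa R\ \le\ -\ln p.
$$

Dividing by $\kappa$ and letting $\kappa\downarrow0$ yields assumption 3.

With probability $p^n$, all source letters satisfy $\Lambda_{U_i}(1)=0$, and their conditional law is $T^n$. Also $\sum_mV_m=e^{-nR}\sum_m\xi_m$. If $v$ is not $T\times Q$-almost surely 1, Lemma 4 gives $P_\Sigma^{>}\ge p^ne^{-o(n)}$. If it is, then $\sum_m\xi_m=M$, and so $P_\Sigma\ge p^n$.

It remains to exclude the second alternative for a positive channel with $I(X;Y)>0$. Let $P_Y$ be the output density. Then

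$$
\Lambda_U(1)=R+D+\ln\frac{P_Y(Y)}{P(Y|X)}.
$$

The ratio has mean 1 and is not constant, so $\Lambda_U(1)\le0$ forces $R+D<0$. If $v=1$ almost surely, then under $T$ the output $y$ is almost surely one for which $P(y|\cdot)$ is $Q$-almost surely constant. On such outputs the ratio is almost surely 1. This gives $\Lambda_U(1)=R+D<0$ under $T$, contrary to the definition of $T$. $\square$

## 9. Tightness of the bounds and maximization over $Q$

*Proof of Theorem 3:* For each $\mathbf y$, Hölder's inequality on the set $\{\mathbf x:P(\mathbf y|\mathbf x)>0\}$ gives

$$
\int P^{1-s\rho}dQ_n\ \Big[\int P^{s}dQ_n\Big]^\rho\ \ge\ \Big[\int P^{1/(1+\rho)}dQ_n\Big]^{1+\rho}.
$$

Hence $E_0(s,\rho,0)$ is maximized by $s=1/(1+\rho)$. So $E_2(R,0)$ is the expression in (a). As in [1, Lemma 16], it also follows that $E_2=E_\Sigma=E_{\rm bound}$ for $D\ge0$.

(a) Fix a code, and order the likelihoods at $\mathbf y$ as $p_1\ge p_2\ge\cdots$. The maximum likelihood error probability is $(M+1)^{-1}\int\sum_{i\ge2}p_i$. The simplified decoder with $D>0$ adds at most $p_1\,1\{p_1\le e^{nD}p_2\}\le e^{nD}p_2$ to the integrand. Therefore

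$$
\frac{P_s(D)}{1+e^{nD}}\ \le\ P_{\rm ML}\ \le\ P_s(0).
$$

By Theorem 1, $E_2(R,0)\le\underline{\operatorname{ex}}\,P_{\rm ML}\le\overline{\operatorname{ex}}\,P_{\rm ML}\le E_2(R,0)+D$. Let $D\downarrow0$.

(b) We first show that $E_\Sigma=E_{\rm bound}$ for a positive channel and $D\ge-R$. Here $Z_n(1,1)=1$, so $f_D(1,1)=-D-R\le0$. Also $f_D(0,0)\ge0$ and $E_\Sigma\ge E_{\rm bound}\ge0$.

Suppose that $E_\Sigma>E_{\rm bound}$. Then $f_D$ exceeds $E_{\rm bound}$ at a point with $\lambda\le\rho$, and also at a point with $\rho\le1$. The second point must have $\lambda>\rho$. By concavity, the segment between them contains a point $(t,t)$ with $f_D(t,t)>E_{\rm bound}$, which forces $t>1$. Concavity along the diagonal then gives $f_D(1,1)\ge f_D(t,t)/t>0$, a contradiction.

Because $\mathcal C$ is nonempty, $E_{\rm bound}$ is finite. It is convex in $D$, hence continuous. Theorem 1 now gives (b) on both open ranges of $D$.

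(c) Interchanging the transmitted and the accepted message gives

$$
\bar L=e^{-nD}\,\mathbb E\Big[\Big(\sum_mV_m\Big)\,1\Big\{\sum_mV_m\le1\Big\}\Big].
$$

For $0\le s\le1$ and $0<\rho\le1$, the integrand is at most $(\sum_mV_m^s)^\rho$. Jensen's inequality yields Forney's bound $\underline{\operatorname{ex}}\,\bar L\ge E_{\rm bound}+D$.

For $D'>D$, the same identity gives

$$
\bar L\ge e^{-nD'}\big[P_\Sigma^{>}(D')-P_\Sigma^{>}(D)\big]. \tag{13}
$$

Positivity gives $h(0,1)=0$, so $\mathcal C$ contains points with arbitrarily small $a+b$. By (7), $E_{\rm bound}\le E_2\to0$ as $D\to\infty$. Being convex, $E_{\rm bound}$ is therefore strictly decreasing in $D$ wherever it is positive. By (b), the right-hand side of (13) has exponent $D'+E_{\rm bound}(R,D')$. Let $D'\downarrow D$. $\square$

*Proof of Corollary 1:* If $I(X;Y)>0$, then $\operatorname{ex}P_\Sigma^{>}=E_\Sigma$ everywhere, by Theorem 2.

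If $I(X;Y)=0$, as for a degenerate $Q$, then $d=0$ almost surely and the error event is $e^{n(R+D)}>1$. Its exponent is 0 for $D>-R$ and $\infty$ for $D\le-R$. Direct substitution gives $E_\Sigma=0$ for $D\ge-R$ and $E_\Sigma=\infty$ for $D<-R$.

Thus $\operatorname{ex}P_\Sigma^{>}=E_\Sigma$ for every $Q$ when $D\ne-R$, and $\sup_Q\operatorname{ex}P_\Sigma^{>}=\infty$ when $D\le-R$. On the other hand, $E_{\rm bound}\le\max|d|+|D|$ for every $Q$, and $E_\Sigma=E_{\rm bound}$ for $D\ge-R$. Both equivalences follow. $\square$

## 10. Derivation of the encoding failure and correct-decoding exponents

*Upper bound on the exponents.* Fix $s\ge0$. Consider the system with source $P_n$, a one-letter reproduction alphabet, and distortion $\ln G_{\mathbf u}(s)$. By (G2), it satisfies (G) with $g_\ell=0$ and $K_\ell=K(1+s)$.

Theorem 1 for this system shows that the limits $E_0(s,-\rho,D)$ exist. For $\eta>0$ it also gives

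$$
\overline{\operatorname{ex}}\,\Pr\{\ln G_{\mathbf U}(s)\le-n(R+sD+\eta)\}\ \le\ \sup_{\rho\ge0}\{E_0(s,-\rho,D)+\rho(R+2\eta)\}.
$$

On the event in braces, $\mathbb E[\sum_mV_m^s\mid\mathbf U]\le2e^{-n\eta}$. This quantity bounds the conditional probability of $\max_mV_m\ge1$. For $s\le1$ it also bounds that of $\sum_mV_m\ge1$. Optimizing over $s$ gives

$$
\overline{\operatorname{ex}}(1-P_s)\le E_f(R+2\eta,D),\qquad \overline{\operatorname{ex}}(1-P_\Sigma)\le E_c(R+2\eta,D).
$$

*Lower bound on the exponents.* Fix $0<\eta<R/2$. Take $\bar s=2R/\eta$ for encoding failure, and $\bar s=1$ for Forney's sum. Put $\phi_{\mathbf u}(s)=\frac1n\ln G_{\mathbf u}(s)$, and call $\mathbf u$ *good* if

$$
\phi_{\mathbf u}(s)+s(D-\eta)\ge-R+\eta\qquad\text{for all }0\le s\le\bar s.
$$

Since $|d_n|\le2nK$, the function $\phi_{\mathbf u}$ is $2K$-Lipschitz. So if $\mathbf u$ is not good, the left-hand side is at most $-R+2\eta$ at some point of a finite grid that does not depend on $n$. By Markov's inequality, this happens at a given grid point with probability at most $Z_n(s,-\rho)e^{-n\rho[s(D-\eta)+R-2\eta]}$, for every $\rho\ge0$.

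Hence the probability of a word that is not good has lower exponent at least $E_f(R-2\eta,D-\eta)$, or $E_c(R-2\eta,D-\eta)$, respectively. It remains to show that good words contribute a doubly exponentially small probability.

Put $\epsilon=\eta/10$ and choose $\ell$ with $K(1+\bar s)/\ell\le\epsilon$. Cut the $n$ positions into blocks with lengths between $\ell$ and $2\ell$. Let $\bar Q$ be the product of the block measures and $\bar d$ the sum of the block distortions. For a good word $\mathbf u$, let $\bar\phi$ be the corresponding version of $\phi_{\mathbf u}$. By (G2),

$$
Q_n\ge e^{-n\epsilon}\bar Q,\qquad d_n\le\bar d+n\epsilon,\qquad |\phi_{\mathbf u}-\bar\phi|\le\epsilon\ \text{ on }[0,\bar s].
$$

Let $s^*$ minimize $\bar\phi(s)+s(D-\eta)$ on $[0,\bar s]$. Put $\delta=-\bar\phi'(s^*)$ and $b=-s^*\delta-\bar\phi(s^*)$. Since $\bar\phi$ is convex and $\bar\phi(0)=0$, we have $b\ge0$. The first-order condition at $s^*$ gives

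$$
b+\bar s\,|\delta-D+\eta|^+=-\bar\phi(s^*)-s^*(D-\eta)\le R-\eta+\epsilon. \tag{14}
$$

Tilt $\bar Q$ by $e^{-s^*\bar d}$. Under the tilted product measure, $\bar d$ has mean $n\delta$ and variance $O(n)$, uniformly in $\mathbf u$. By Chebyshev's inequality, $|\bar d-n\delta|\le n^{2/3}$ with probability at least $1/2$ for large $n$. Changing the measure back gives, uniformly in $\mathbf u$ and for large $n$,

$$
Q_n\{d_n\le n(\delta+2\epsilon)\}\ge e^{-n(b+2\epsilon)}.
$$

The number of codewords in this set is binomial, with mean $\mu\ge e^{n(R-b-2\epsilon)}\ge e^{n(\eta-3\epsilon)}$. It exceeds $\mu/2$ except with probability at most $e^{-\mu/8}$. Suppose that it does.

- If $\bar s=2R/\eta$, then (14) gives $\delta+2\epsilon<D$, so the encoding succeeds.
- If $\bar s=1$, then (14) gives $\sum_mV_m\ge\frac12e^{n(2\eta-5\epsilon)}>1$.

Letting $\eta\downarrow0$ proves Theorem 4. $\square$

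## 11. Proof of the gluing condition for finite-state channels and fixed composition codes

Consider a channel with finitely many states and arbitrary input and output alphabets. Let $A_{ij}(x,y)$ be the density of output $y$ and next state $j$, given input $x$ and state $i$. Then $P(\mathbf y|\mathbf x)=\sum_{i,j}\pi_iA_{ij}(\mathbf x,\mathbf y)$, where $\pi$ is the initial distribution and $A(\mathbf x,\mathbf y)=A(x_1,y_1)\cdots A(x_n,y_n)$.

**Proposition 1.** *Suppose that all $\pi_i>0$, and that $Q_{n+\ell}\ge c_0\,Q_n\times Q_\ell$ for a constant $c_0>0$. Suppose also that, for some $g\ge1$, all entries of $\int A(\mathbf x,\mathbf y)\,Q_g(d\mathbf x)$ are positive on a set of output words of positive measure. Then (G) holds, with $g_\ell=g$ and constant $K_\ell$.*

With an i.i.d. codebook and positive $\pi$, this includes every channel with positive output densities whose state is an irreducible aperiodic chain independent of the input. Gilbert–Elliott channels and Markov fading channels with Gaussian noise are of this kind. It also includes Gaussian intersymbol interference channels with finite memory, a finite input alphabet and a fully supported $Q$. The use of connecting words for matrix products is familiar from [15].

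*Proof:* Let $\|A\|$ denote the largest entry of $A$. Then $P(\mathbf y|\mathbf x)$ and $\|A(\mathbf x,\mathbf y)\|$ agree up to constant factors.

By monotone convergence, there are $c>0$ and a set $\mathcal Y_0$ of output words of length $g$, of measure at least $c$, with the following property. For all $\mathbf y\in\mathcal Y_0$ and all $i,j$, the set

$$
\mathcal X_{ij}(\mathbf y)=\{\mathbf x:\ A_{ij}(\mathbf x,\mathbf y)\ge c,\ \ \|A(\mathbf x,\mathbf y)\|\le1/c\}
$$

has $Q_g$-measure at least $c$.

Given outer blocks with matrices $A'$ and $A''$, let $i$ be the first column containing a largest entry of $A'$. Let $j$ be the first row containing a largest entry of $A''$. Call a middle block *connecting* if its output $\mathbf y$ lies in $\mathcal Y_0$ and its input lies in $\mathcal X_{ij}(\mathbf y)$. If there are $r$ states, the matrix $A$ of a connecting block satisfies

$$
c\,\|A'\|\,\|A''\|\ \le\ \|A'AA''\|\ \le\ r^2c^{-1}\|A'\|\,\|A''\|.
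$$

So the likelihood of the whole word is within a constant factor $C$ of the product of the two outer likelihoods.

Let $\mathcal A$ consist of the pairs $(\mathbf x,\mathbf y)$ with positive outer likelihoods and a connecting middle block. Since $Q_N\ge c_0^2\,Q_n\times Q_g\times Q_\ell$, integration over the middle block gives (2) with the factor $c_0^2c^2/C$.

Now fix a pair in $\mathcal A$. For any outer blocks of a competing codeword, its own connecting middle inputs have $Q_g$-measure at least $c$. For these inputs, $d_N\le d_n+d_\ell+2\ln C$. This gives (3) with the factor $c_0^2c$. $\square$

**Proposition 2.** *For a discrete memoryless channel, let $Q_n$ be uniform on the words with letter counts $k_n(x)$, where $|k_n(x)-nQ(x)|\le1$ and all $Q(x)>0$. Then (G) holds.*

*Proof:* Take a constant gap $g\ge3/\min_xQ(x)$. The counts $k_N-k_n-k_\ell$ are then nonnegative. Fix a middle input word with these counts, together with a most likely output for it. Let $\mathcal A$ prescribe this middle pair, and use the same middle input in the competing codeword. Then $d_N=d_n+d_\ell$.

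By Stirling's formula, the support of $Q_n$ has size $\Theta\big(n^{-(|\mathcal X|-1)/2}e^{nH(Q)}\big)$. Hence (2) and (3) hold with $K_\ell=O(\ln(\ell+1))$. $\square$
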